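# Uncoupled Policy Optimization: Adversarial Learning on Advantage Functions Solves MDPs in Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Adv2 scheme of Jonckheere, Mignacco and Stoltz, each state of a Markov decision process [MDP] runs its own adversarial-learning strategy and observes only its own advantages. The scheme includes policy iteration and natural policy gradient, and its known guarantees are polynomial in the horizon $H$. We ask whether a better strategy can make this dependence polylogarithmic. For constant rewards the answer is yes. We give a parameter-free strategy under which values never decrease and the last iterate is $\varepsilon$-optimal after $O\big((SA+S\ln H+\ln(1/\varepsilon))^8\big)$ policy evaluations, in every discounted MDP with $S$ states and $A$ actions. The states use no shared step-size rule, bonus, occupancy measure or model. The result extends to a strategy with $\sqrt T$ adversarial regret, and to rewards with few regime shifts. For rewards that change at every round the answer is no. On MDPs with $O(\ln H)$ states, every choice of strategies suffers regret at least $HT/10$ for $T$ up to order $\sqrt H/\ln H$.

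## 1 Introduction

Jonckheere, Mignacco and Stoltz (2025) showed that the exponential weights used throughout policy optimization can be replaced by any adversarial-learning strategy, with the same regret guarantees. Whether the replacement brings any benefit was left to future experiments.

This article answers the theoretical form of that question: what can be achieved by the best possible strategy? The defining constraint of their scheme is that it is *uncoupled*. A state sees its own advantages and nothing else. We show that, despite this constraint, the scheme can solve every discounted MDP in a number of rounds polynomial in the length of its description. We also show that this ability is lost when rewards change too often.

### 1.1 Brief literature review

**One learner per state.** The reduction goes back to Even-Dar et al. (2009); see also Shani et al. (2020) and Agarwal et al. (2021). Jonckheere et al. (2025) state it for arbitrary strategies, in episodes of length $H$. They obtain regret of order $H^2\sqrt{T\ln A}$, and last-iterate convergence under a property they call monotonicity of weights. For exponential weights with a large learning rate, they obtain regret of order $H^2R$ when the rewards go through $R$ regimes. Li and Tsuchiya (2026) and Schlisselberg et al. (2026) have since lowered the power of $H$ in regret bounds for policy optimization.

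**Dependence on the horizon.** In a discounted MDP, the horizon $H=1/(1-\gamma)$ can be exponential in the length of the description. The policy iteration of Howard (1960) is uncoupled and needs at most $\widetilde O(S^2AH)$ iterations (Ye, 2011). It is exponential when $\gamma$ is part of the input (Fearnley, 2010; Hollanders et al., 2012; see Zhong and Ye, 2026, for deterministic MDPs). The bounds for policy mirror descent and its relatives are also at least linear in $H$ (Xiao, 2022; Johnson et al., 2023; Ju and Lan, 2024; Nanda and Chen, 2026). Linear programming gives a polylogarithmic dependence (Karmarkar, 1984), through a centralized computation on the whole model.

**Uncoupled dynamics.** In general games, uncoupled dynamics may fail to converge or may need exponential time (Hart and Mas-Colell, 2003; Hart and Mansour, 2010). We know of no earlier uncoupled rule for MDPs whose number of rounds is polynomial in $S$, $A$ and $\ln(H/\varepsilon)$.

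**Ideas that we borrow.** Our strategy perturbs a potential-based strategy (Cesa-Bianchi and Lugosi, 2003) in the direction of the last reward vector. This is the idea of optimistic learning (Rakhlin and Sridharan, 2013; Wei and Luo, 2018, for the logarithmic barrier). Progress is measured by a sum of logarithms of slacks, as in interior-point methods. The step sizes imitate the slow start of congestion control (Jacobson, 1988). Daskalakis et al. (2011) already used observed payoffs as a means of coordination between uncoupled learners.

### 1.2 Contributions and outline of this article

Section 2 describes the setting. Section 3 defines our strategy and states the main result, Theorem 1, which is proved in Section 4.

**Extension 1: adversarial regret.** Section 5 modifies the strategy so that it also has $\sqrt T$ regret against arbitrary sequences. It then belongs to the class studied by Jonckheere et al. (2025), up to randomization.

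**Extension 2: regime shifts.** With $R$ regimes, Section 6 bounds the regret against the optimal policy of each round by $HR\cdot\mathrm{poly}(S,A,\ln(HT))$.

**A limit for all strategies.** Section 7 shows that no uncoupled scheme learns in polylogarithmically many rounds when rewards keep changing. It also shows that the factor $HR$ above is necessary. Section 8 discusses limitations.

## 2 Setting and aims

**Setting.** The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, of sizes $S$ and $A$, a transition kernel $P$, and a discount factor $\gamma\in(0,1)$. We let $H=1/(1-\gamma)$ and $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. Inequalities between functions are pointwise.

For a reward function $r:\mathcal S\times\mathcal A\to[0,1]$ and a stationary policy $\pi$, let $V^\pi\in[0,H]^{\mathcal S}$ be the discounted value function. Let $Q^\pi=r+\gamma PV^\pi$ and $A^\pi=Q^\pi-V^\pi$, and let $V^\star$ be the optimal value function. We add $r$ as a superscript when rewards vary.

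The performance difference lemma (Kakade and Langford, 2002) states that
$$
V^{\pi'}-V^{\pi}=(I-\gamma P_{\pi'})^{-1}\langle\pi',A^\pi\rangle,\qquad\text{where}\quad\langle\pi',A^\pi\rangle(s)=\sum_a\pi'(a|s)A^\pi(s,a).\tag{1}
$$
Here $P_{\pi'}$ is the transition matrix under $\pi'$. The matrix $(I-\gamma P_{\pi'})^{-1}$ is nonnegative and its rows sum to $H$.

A *strategy* outputs at each round a probability vector $w_t$ over $K$ actions, based on past reward vectors $g_1,\dots,g_{t-1}\in\mathbb R^K$ and possibly on a random seed.

**Definition 1 (uncoupled scheme).** Reward functions $r_1,r_2,\dots$ are fixed in advance. Each state $s$ runs a strategy with $K=A$, whose output at round $t$ is $\pi_t(\cdot|s)$. It then receives $g_t=A^{\pi_t,r_t}(s,\cdot)$, or $g_t=Q^{\pi_t,r_t}(s,\cdot)$ in the variant based on $Q$-values.

This is the discounted version of Adv2, with the same exact oracle. The next definition is due to Jonckheere et al. (2025).

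**Definition 2 (monotonicity of weights).** A strategy is monotone if $\langle w_{t+1},g_t\rangle\ge\langle w_t,g_t\rangle$ for all $t$ and all sequences of reward vectors.

By (1), monotone strategies give $V^{\pi_{t+1}}\ge V^{\pi_t}$ when the reward function is constant.

**Aim.** We seek a strategy for which $\|V^\star-V^{\pi_T}\|_\infty\le\varepsilon$ after $T=\mathrm{poly}(S,A,\ln(H/\varepsilon))$ rounds.

## 3 Methodology and core result

**Contributions of this section.** *We define a strategy called SlowStart and state that it achieves this aim.*

### 3.1 The strategy

Each action $a$ has a *budget* $z_a$, from which its weighted regret is subtracted. It also has an unnormalized weight $x_a$, kept close to $1/z_a$. We call
$$\theta_a=\ln(x_az_a)$$
the *lead* of action $a$. The strategy keeps the lead slightly positive for actions that currently do better than average, and slightly negative for those that do worse.

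> **Box A: the SlowStart strategy**
>
> Time is divided into blocks $n=1,2,\dots$ of lengths $\ell_n=(8n)^7$. Let $Z_n=4^{n(n+1)}$. In block $n$, let $\kappa=1/(400n)$.
>
> **At the start of a block**, let $w$ be the current probability vector (uniform if $n=1$). Set $z_a=\max_bw_b/w_a$ and $x_a=1/z_a$.
>
> **At each round $t$ of block $n$:**
>
> 1. Output $w_t=x/\|x\|_1$ and observe $g_t$. Let $\rho_{t,a}=g_{t,a}-\langle w_t,g_t\rangle$. Let $\sigma_a=1$ if $\rho_{t,a}\ge0$, and $\sigma_a=-1$ otherwise.
> 2. Set $\eta_t=0$ if $t$ is the first round of the block, or some action was moved at round $t-1$, or $g_t\ne g_{t-1}$. Otherwise set $\eta_t=\min\{2\eta_{t-1}+4^{-n},\,4^{n^2}\}$.
> 3. Replace each $z_a$ by $z_a-\eta_t\rho_{t,a}$, clipped to $[1,Z_n]$.
> 4. *Move* action $a$ if $t$ is the first round of the block, or if $\rho_{t,a}\neq0$ and $\sigma_a\theta_a<8\kappa$. A move sets $x_a=e^{\sigma_aU\kappa}/z_a$, with a fresh $U$ uniform on $[9,10]$.

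The strategy uses $O(K)$ operations per round and knows none of $S$, $H$ and $\varepsilon$.

### 3.2 Main result

**Theorem 1.** *Assume that the reward function is constant. For $\varepsilon\in(0,1)$, let*
$$
N=\Big\lceil\max\big\{64,\ SA,\ S\log_2H+\log_2(1/\varepsilon)\big\}\Big\rceil.\tag{2}
$$
*Let the states run independent copies of SlowStart, either on advantages or on $Q$-values. Then $V^{\pi_{t+1}}\ge V^{\pi_t}$ for all $t$, and almost surely*
$$
\forall\,T\ge2^{29}N^8,\qquad\|V^\star-V^{\pi_T}\|_\infty\le\varepsilon .
$$
*With $Q$-values, the same holds for the deterministic strategy in which every $U$ equals $9$.*

### 3.3 Comments

Theorem 1 also gives exact optimality. If the MDP is described by $B$ bits, the values of deterministic policies are rationals of $\mathrm{poly}(B)$ bits, by Cramer's rule. Hence, for some $\varepsilon=2^{-\mathrm{poly}(B)}$, every $\varepsilon$-optimal deterministic policy is optimal. A policy that is greedy for $A^{\pi_T}$ has value at least $V^{\pi_T}$. So after $\mathrm{poly}(B)$ rounds, each state can read an optimal action from its last observation.

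The proof shows that, in each late enough block, the regret weighted by the $\eta_t$ is exponentially smaller than $\sum_t\eta_t$. It rests on three observations.

1. Because of the leads, every change of the budgets increases $\sum_a\ln z_a$. This sum is bounded, so changes of budgets cause few moves.
2. A move may change the signs of advantages elsewhere and trigger further moves. Such a cascade lasts at most $SA$ rounds. Hence there is a long period without moves, during which the step sizes become exponentially large.
3. Weighted regrets can be added up in (1) only if the weights agree across states. States that influence each other observe changes at the same rounds, so they compute identical step sizes.

## 4 Analysis

**Contributions of this section.** *We prove the three observations in turn, and then Theorem 1.*

### 4.1 Guarantees at a single state

**Lemma 1.** *For every sequence of reward vectors and every block $n$:*

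*(a) the budgets start the block in $[1,2Z_{n-1}]$;*

*(b) at the end of each round $t$, we have $|\theta_a|\le10\kappa$, and $\sigma_a\theta_a\ge8\kappa$ if $\rho_{t,a}\ne0$;*

*(c) a move changes $x_a$ strictly in the direction $\sigma_a$, and the strategy is monotone.*

*Proof.* Claim (a) holds for $n=1$. Assume it for block $n$. The leads start at $0$ and the budgets start in $[1,Z_n]$. Step 3 can only decrease $\sigma_a\theta_a$, and leaves $\theta_a$ unchanged if $\rho_{t,a}=0$. Step 4 then gives (b). At the end of the block, ratios of weights are at most $e^{20\kappa}Z_n\le2Z_n$, which gives (a) for block $n+1$.

A move raises $\sigma_a\theta_a$ from less than $8\kappa$ to at least $9\kappa$, with $z_a$ fixed. The new weights $x'$ therefore satisfy $\sum_ax'_a\rho_{t,a}\ge\sum_ax_a\rho_{t,a}=0$. This is monotonicity. ∎

Call block $n$ *admissible* if $n\ge\max\{64,SA,\log_2H\}$. In that case $\ell_n\le2^{n-1}$ and $H\le2^n$. After the first round of a block, call a move a *budget move* if $\eta_t>0$, and a *sign move* if $\eta_t=0$.

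**Lemma 2.** *Let block $n$ be admissible, with $K=A$ and $|\rho_{t,a}|\le H$. Over this block:*

*(a) $\sum_t\eta_t\rho_{t,a}\le3Z_{n-1}$ for every action $a$;*

*(b) there are at most $A\ln Z_n/(2\kappa^2)$ budget moves;*

*(c) a sign move of $a$ at round $t$ requires $\rho_{t,a}\ne0$ and $\rho_{t-1,a}\,\rho_{t,a}\le0$.*

*Proof.* Claim (c) follows from Lemma 1(b), since Step 3 does nothing when $\eta_t=0$. The upper clipping is never active, because $2Z_{n-1}+\ell_nH4^{n^2}\le Z_n$.

*Budgets change slowly.* Consider a round with $\eta_t>0$. No action was moved at round $t-1$, and $\rho_t=\rho_{t-1}$. Call this vector $\rho$, and fix $a$ with $\rho_a\ne0$. Let $z_a^-$, $z_a$ and $z_a^+$ be its budget before round $t-1$, before round $t$, and after round $t$.

During round $t-1$, the quantity $\sigma_a\theta_a$ decreased from at most $10\kappa$ to at least $8\kappa$. Thus $|\ln(z_a/z_a^-)|\le2\kappa$. There are two cases. If $\rho_a>0$ and $z_a=1$, then $z_a^+=z_a$. Otherwise the budget was not clipped at round $t-1$, and
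$$
\eta_t|\rho_a|\le2|z_a-z_a^-|+4^{-n}H\le2(e^{2\kappa}-1)z_a+\frac\kappa2z_a\le4.6\,\kappa z_a.\tag{3}
$$
In both cases $|\ln(z_a^+/z_a)|\le5\kappa$. So during Step 3 of round $t$, the quantity $\sigma_a\theta_a$ decreases but stays at least $3\kappa$.

*Proof of (a).* Inequality (3) holds for every action $b$ with $\rho_b<0$. Since $\sum_bx_b\rho_b=0$, an action with $\rho_a>0$ satisfies
$$
x_a\eta_t\rho_a\le\sum_{b:\rho_b<0}x_b\eta_t|\rho_b|\le5A\kappa e^{10\kappa},\qquad\text{hence}\qquad\eta_t\rho_a\le5A\kappa e^{20\kappa}z_a\le z_a .
$$
The lower clipping thus adds at most $1$ to a budget in each round. The final budget is positive, so $\sum_t\eta_t\rho_{t,a}\le2Z_{n-1}+\ell_n\le3Z_{n-1}$.

*Proof of (b).* Let $\theta_a$ and $\theta_a^+$ be the leads before and after Step 3 in a round with $\eta_t>0$. Then
$$
\sum_a\big(e^{\theta_a^+}-e^{\theta_a}\big)=\sum_ax_a(z_a^+-z_a)\ge-\eta_t\sum_ax_a\rho_a=0 .
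$$
Each lead that changes travels towards $0$ and stays at distance at least $3\kappa$ from it. Therefore
$$
\sum_a\ln\frac{z_a^+}{z_a}=\sum_a(\theta_a^+-\theta_a)\ge\sum_a\int_{\theta_a}^{\theta_a^+}(1-e^u)\,\mathrm du\ge2\kappa\sum_a\Big|\ln\frac{z_a^+}{z_a}\Big| .
$$
The sum $\sum_a\ln z_a$ stays in $[0,A\ln Z_n]$. So the total variation of all the $\ln z_a$ over the block is at most $A\ln Z_n/(2\kappa)$.

Just before a budget move of $a$, we have $|\theta_a|<8\kappa$. Just after its previous move, we had $|\theta_a|\ge9\kappa$. The weight $x_a$ was constant in between, so $\ln z_a$ varied by at least $\kappa$. Claim (b) follows. ∎

### 4.2 Cascades of sign moves are short

We return to the MDP, with constant rewards, and write $A_t=A^{\pi_t}$. Under both kinds of feedback, the vector $\rho_t$ computed at state $s$ is $A_t(s,\cdot)$. We write $x_t(s,a)$ for the unnormalized weights used at round $t$, and $\eta_t(s)$ for the step sizes.

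For $x\in(0,\infty)^{\mathcal S\times\mathcal A}$, let $V^x$ and $A^x$ refer to the policy obtained by normalizing $x$. Define
$$
(L_xf)(s)=\sum_ax(s,a)\big(f(s)-\gamma Pf(s,a)\big),\qquad G_x=L_x^{-1},\qquad\omega_x(s,a)=G_x(s,s)\,x(s,a).
$$
The matrix $G_x$ is $(I-\gamma P_\pi)^{-1}$ with each column multiplied by a positive number. Identity (1) becomes
$$
V^{x'}-V^x=G_{x'}\iota,\qquad\text{where}\quad\iota(s)=\sum_a\big(x'(s,a)-x(s,a)\big)A^x(s,a).\tag{4}
$$
The following perturbation bound is proved in the appendix. Its constants do not depend on $H$.

**Lemma 3.** *Let $x'\ne x$ satisfy $|\ln(x'/x)|\le1/(20SA)$ and $(x'-x)A^x\ge0$. Let $q$ be the maximum of $\omega_x|A^x|$ over the pairs at which $x'$ and $x$ differ. Then*
$$
\omega_x/2\le\omega_{x'}\le2\omega_x\qquad\text{and}\qquad\omega_{x'}\,|A^{x'}-A^x|\le q/8 .
$$

**Lemma 4.** *Every admissible block $n$ contains a round at which $\eta_t(s)=4^{n^2}$ for all states $s$.*

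*Proof.* Call *cascade* an interval of rounds $[t_0,t_1]$ of the block in which every round has a move and all moves are sign moves. We first show that a cascade lasts at most $SA$ rounds.

Write $\omega_t=\omega_{x_t}$. Let $q_t>0$ be the maximum of $\omega_t|A_t|$ over the pairs moved at round $t$. A sign move changes $\ln x$ by at most $20\kappa\le1/(20SA)$, so Lemma 3 applies. By Lemma 2(c), a pair moved at round $t+1\le t_1$ has $|A_{t+1}|\le|A_{t+1}-A_t|$. Hence $q_{t+1}\le q_t/8$.

Consider a pair achieving $q_t$. For $t<t'\le t_1$, Lemma 3 gives at this pair
$$
\omega_t|A_{t'}-A_t|\le\sum_{j=1}^{t'-t}2^j\,\omega_{t+j}|A_{t+j}-A_{t+j-1}|\le\sum_{j\ge1}2^j8^{-j}q_t<q_t=\omega_t|A_t| .
$$
Its advantage keeps a strict sign, so it is not moved again in the cascade. Different rounds thus have different maximizing pairs, and the cascade has at most $SA\le n$ rounds.

Now call *trigger* the first round of the block, and every round in which some state makes a budget move. By Lemma 2(b), the number of triggers is at most
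$$
1+\frac{SA\ln Z_n}{2\kappa^2}\le1+n\cdot2n^2\ln4\cdot80000\,n^2\le2^{18}n^5 .
$$
Since $\ell_n=2^{21}n^7$, some trigger is followed in the block by at least $8n^2-1$ rounds that are not triggers.

By Lemma 2(c), a round without moves cannot be followed by a sign move. So these rounds consist of a possibly empty cascade, followed by at least $8n^2-n-1\ge2n^2+2n+2$ rounds without any move. During the latter, all observations repeat. After $j$ repetitions, every step size is at least $\min\{(2^j-1)4^{-n},4^{n^2}\}$. Take $j=2n^2+2n+1$. ∎

### 4.3 States that influence each other have the same step sizes

**Lemma 5.** *For each kind of feedback, there is a reflexive and transitive relation $\preceq$ on $\mathcal S$ with the following properties.*

*(a) On policies with full support, $A^\pi(s,\cdot)$ depends only on the $\pi(\cdot|s')$ with $s'\preceq s$.*

*(b) Almost surely, $\eta_t(s)=\eta_t(s')$ for all $t$ whenever $s\preceq s'$ and $s'\preceq s$.*

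*With $Q$-values, (b) holds for all values of the draws $U$.*

*Proof.* All step sizes vanish in the first two rounds of a block. For the other rounds we show that
$$
\eta_t(s)=0\iff\text{some state }s'\preceq s\text{ made a move at round }t-1.\tag{5}
$$
By transitivity, (5) implies (b). In these rounds, every pair moved at round $t-1$ has $A_{t-1}\ne0$.

*Case of $Q$-values.* Let $s'\preceq s$ if $s'$ is reachable from $s$ in zero or more steps. Then $Q^\pi(s,\cdot)$ and $A^\pi(s,\cdot)$ depend only on the policy at such states. This gives (a) and the direct implication in (5).

Conversely, suppose some $s'\preceq s$ moved. In (4) we have $\iota\ge0$, $\iota(s')>0$ and $G_{x_t}(s,s')>0$. So the value at $s$ increased strictly. Either $s$ moved or its $Q$-values changed, and in both cases $\eta_t(s)=0$.

*Case of advantages.* Advantages are differences of values, so a change at a reachable state may cancel out. We therefore use another relation. Define the rational functions of $x$
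$$
M_x(s,a;s')=\gamma\sum_uP(u|s,a)\,G_x(u,s')-G_x(s,s').
$$
From (4), and from $\partial G=-G(\partial L)G$, we get
$$
\frac{\partial A^x(s,a)}{\partial x(s',b)}=M_x(s,a;s')\,A^x(s',b),\qquad\frac{\partial M_x(s,a;s'')}{\partial x(s',b)}=M_x(s,a;s')\,M_x(s',b;s'').\tag{6}
$$
Let $s'\preceq s$ if $x\mapsto M_x(s,a;s')$ is not identically zero for some $a$. This relation is reflexive, since $\sum_ax(s,a)M_x(s,a;s)=-1$. It is transitive by the second identity in (6), since a product of nonzero rational functions is nonzero. The first identity gives (a), and hence the direct implication in (5).

For the converse, note that $x_t$ has an absolutely continuous law from the second round of the block on. Indeed, all coordinates are redrawn in the first round. In each later round, the set $B$ of moved pairs is determined before the draws, and the new coordinates have a joint density given the past. Fubini's theorem, applied for each of the finitely many values of $B$, preserves absolute continuity.

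Suppose that $(s',b)$ is moved at round $t-1$, with $s'\preceq s$. The zero set of a nonzero rational function is negligible, so almost surely $M_{x_{t-1}}(s,a;s')\ne0$ for some $a$. Also $A_{t-1}(s',b)\ne0$. By (6), $A^x(s,a)$ is then a nonconstant rational function of the moved coordinates, the others being fixed. These coordinates are redrawn with a density, so $A_t(s,a)\ne A_{t-1}(s,a)$ almost surely. Thus $\eta_t(s)=0$. ∎

### 4.4 Proof of Theorem 1

Values are nondecreasing by Lemma 1(c) and (1).

Enumerate the equivalence classes of $\preceq$ as $C_1,\dots,C_J$, with $J\le S$, so that each set $D_j=C_1\cup\dots\cup C_j$ is closed downwards. We show that each admissible block settles one more class.

Let $\pi_t^j$ equal $\pi_t$ on $D_j$ and be uniform elsewhere. Let $\pi^{\star,j}$ be optimal among the policies that are uniform outside $D_j$, and let $V^{\star,j}$ be its value. Set
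$$
\Gamma_t^j=\big\|V^{\star,j}-V^{\pi_t^j}\big\|_\infty,\qquad\Gamma^0_t=0 .
$$
By Lemma 5(a), the advantage function of $\pi_t^j$ equals $A_t$ on $D_j$. This has two consequences. First, $V^{\pi_t^j}$ is nondecreasing in $t$, by (1) and monotonicity of weights. Second, $A_t\le\Gamma_t^j$ on $D_j$, because $Q^{\pi_t^j}(s,a)\le V^{\star,j}(s)$ for $s\in D_j$.

Fix an admissible block $n$. Let $t^-$ be its first round, and $t^+$ the first round after it. Let $\eta_t$ be the step sizes common to the states of $C_j$, given by Lemma 5(b). Their sum $W$ over the block is at least $4^{n^2}$, by Lemma 4. Let $\bar A=\sum_t\eta_tA_t/W$. Then
$$
\bar A\le\frac{3Z_{n-1}}{4^{n^2}}=3\cdot4^{-n}\ \text{ on }C_j,\qquad\qquad\bar A\le\Gamma_{t^-}^{j-1}\ \text{ on }D_{j-1}.
$$
The first bound is Lemma 2(a). The second follows from the two consequences above.

Apply (1) to $\pi^{\star,j}$ and $\pi_t^j$, and average with the weights $\eta_t/W$. States outside $D_j$ contribute zero, since the two policies agree there. We obtain
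$$
0\le V^{\star,j}-V^{\pi_{t^+}^j}\le\sum_t\frac{\eta_t}W\Big(V^{\star,j}-V^{\pi_t^j}\Big)\le H\max\big\{3\cdot4^{-n},\ \Gamma_{t^-}^{j-1}\big\}.
$$
All blocks $n\ge N$ are admissible. By induction on $j$, we have $\Gamma^j_t\le3H^j4^{-N}$ after block $N+j-1$. Since $D_J=\mathcal S$, the optimality gap after block $N+S-1$ is at most $3H^S4^{-N}\le\varepsilon$. As $S\le N$, fewer than $2N(16N)^7=2^{29}N^8$ rounds have then elapsed. ∎

**Remark 1.** The proof involves only the blocks $N,\dots,N+S-1$. It needs rewards to be constant over that period, and each block $n$ to start with ratios of weights at most $2Z_{n-1}$. Other monotone updates with positive weights may be inserted between blocks.

## 5 Extension 1: a strategy that also controls the adversarial regret

**Contributions of this section.** *SlowStart controls a weighted regret only. We show that polynomial convergence is compatible with the usual regret guarantee.*

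**Corollary 1.** *There is a monotone strategy which, given $M$, satisfies*
$$
\max_a\sum_{t=1}^T\big(g_{t,a}-\langle w_t,g_t\rangle\big)=O\big(M\sqrt{KT}\big)
$$
*for all $T$ and all reward vectors in $[-M,M]^K$. With $M=H$, it satisfies Theorem 1 with $O(N^{16})$ in place of $2^{29}N^8$.*

*Proof.* Before each block $n$ that is a power of two, insert a phase of $n^{16}$ rounds of projected gradient ascent. Start it from the current weights, and project on the convex set $\mathcal W_n$ of probability vectors with $w_b\le2Z_{n-1}w_a$ for all $a,b$.

A projected gradient step from a point of $\mathcal W_n$ is monotone (Jonckheere et al., 2025, proof of Lemma 2). By Remark 1, the claim on MDPs follows.

Three terms contribute to the regret. First, with step size $1/(M\sqrt{Ki})$ at its $i$-th round, a phase has regret $O(M\sqrt{Kt})$ against $\mathcal W_n$ after any number $t$ of rounds (Zinkevich, 2003). The phase lengths grow geometrically, so these terms sum to $O(M\sqrt{KT})$.

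Second, for each action, $\mathcal W_n$ contains a vector giving it mass at least $1-K/(2Z_{n-1})$. The series $\sum_nn^{16}/Z_{n-1}$ converges, so the restriction to $\mathcal W_n$ costs $O(M\min\{T,K\})$ in total.

Third, the blocks $n,\dots,2n-1$ last $O(n^8)$ rounds and follow a phase of length $n^{16}$. So blocks occupy only $O(\sqrt T)$ of the first $T$ rounds. ∎

## 6 Extension 2: regime shifts

**Contributions of this section.** *For piecewise constant rewards, we bound the regret by a quantity that is linear in $H$, up to logarithms. The benchmark is the optimal policy of each round.*

The sequence $r_1,\dots,r_T$ has $R$ *regimes* if $\{1,\dots,T\}$ can be split into $R$ intervals on which it is constant.

**Theorem 2.** *Let $T\ge2$, and let $N$ be given by (2) with $\varepsilon=1/T$. There is a strategy, depending only on $N$, with the following property. For every sequence with $R$ regimes and either kind of feedback, almost surely,*
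$$
\sum_{t=1}^T\big\|V^{\star,r_t}-V^{\pi_t,r_t}\big\|_\infty\le2^{29}N^8\,HR+2 .
$$

*Proof.* Repeat the blocks $N,\dots,2N-1$ cyclically. A cycle lasts at most $2^{28}N^8$ rounds.

Before each cycle, raise every weight to at least $\max_bw_b/(2Z_{N-1})$ and renormalize. This changes each distribution by at most $A/Z_{N-1}$ in $\ell_1$ norm. By (1), it lowers values by at most $H^2A/Z_{N-1}\le2^{-N}\le1/T$.

By Remark 1, a cycle contained in a regime ends with optimality gap at most $1/T$. The gap then stays at most $2/T$ throughout the next cycle, as long as the regime lasts. So only the first $2^{29}N^8$ rounds of a regime can have a larger gap, and each of them costs at most $H$. ∎

## 7 A lower bound for all uncoupled schemes

**Contributions of this section.** *When rewards change at every round, learning takes a number of rounds polynomial in $H$, whatever the strategies. The construction uses Cauchy noise, whose law is unchanged by averaging.*

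Here the strategies may differ across states, may share a random seed, and may know $H$ and $T$. They receive $Q$-values, from which advantages can be computed.

**Theorem 3.** *Let $H\ge2$, $k=\lceil2\log_2H\rceil$ and $1\le T\le\sqrt H/(100k)$. For every uncoupled scheme with $S=5k$ and $A=2$, there are a transition kernel, a state $s_1$ and reward functions $r_1,\dots,r_T$ such that*
$$
\max_\pi\sum_{t=1}^T\Big(V^{\pi,r_t}(s_1)-\mathbb E\big[V^{\pi_t,r_t}(s_1)\big]\Big)\ge\frac{HT}{10}.
$$

So the regret is a constant fraction of its largest possible value for $2^{\Omega(S)}$ rounds. Appending zero rewards shows that $R$ regimes can force regret $H(R-1)/10$, whenever $R\le\sqrt H/(100k)$. In this range, and for these sizes of MDPs, Theorem 2 is optimal up to polylogarithmic factors.

*Proof.* We draw the kernel and the rewards at random, independently of the seed, and bound the average regret from below.

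*The instance.* A ring consists of a *corridor* of $k$ states, starting at $s_1$, followed by two *arcs* of $k$ states each. In the corridor, both actions advance along the ring and give reward $1$.

Each arc state $j$ has its own absorbing sink and an independent uniform bit $b_j$. Action $b_j$ advances along the ring, with reward $\frac12+\xi'_{t,j}$. Action $1-b_j$ leads to the sink, with reward $\frac12+\xi_{t,j}$. Both actions in the sink also give $\frac12+\xi_{t,j}$.

The noises are independent centered Cauchy variables of scale $\lambda=H^{-1/2}\le1/(100k)$. Call this law $\mathcal C$. Any convex combination of independent variables with law $\mathcal C$ has law $\mathcal C$. We first work with these unbounded rewards, extending the strategies arbitrarily if needed, and clip them at the end.

Write $\widetilde V=V/H-\frac12$ and $\widetilde Q=Q/H-\frac12$. Arc state $j$ observes the pair $O_{t,j}=\widetilde Q_t(j,\cdot)$, where
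$$
\widetilde Q_t(j,1-b_j)=\xi_{t,j},\qquad\widetilde Q_t(j,b_j)=(1-\gamma)\xi'_{t,j}+\gamma\widetilde V_t(j+1).\tag{7}
$$
The *crossing probability* of an arc at round $t$ is the product of the $\pi_t(b_j|j)$ over its states.

*Step 1: an isolated arc.* Number the states of one arc $1,\dots,k$. The rest of the MDP affects them only through the input $\widetilde V_t(k+1)$. Consider the process in which this input is replaced, at each round, by a fresh variable with law $\mathcal C$.

Condition on the bits, the seed and the past. By backward induction on $j$ in (7), $O_{t,j}$ is a pair of independent variables with law $\mathcal C$, and $\widetilde V_t(j)$ has law $\mathcal C$.

Moreover, $O_{t,1},\dots,O_{t,j-1}$ are determined by $O_{t,j}$, the policies at states $i\le j$, the bits $b_i$ with $i<j$, and noises independent of $O_{t,j}$. So the conditional law of $(O_{t,i})_{i\le j}$ depends only on the seed, the earlier observations of these states, and $(b_i)_{i<j}$.

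By induction on $t$, the bit $b_j$ is therefore independent of the family formed by the seed, the bits $(b_i)_{i<j}$ and all observations of states $i\le j$. It follows that
$$
\mathbb E\prod_{i\le j}\pi_t(b_i|i)=\frac12\,\mathbb E\prod_{i<j}\pi_t(b_i|i).
$$
The crossing probability thus has mean $2^{-k}\le H^{-2}$. At each round, it exceeds $1/H$ with probability at most $1/H\le\lambda$.

*Step 2: comparison with the ring.* In the ring, let $\tau$ be the first round at which one of the two crossing probabilities exceeds $1/H$. Fix an arc and a round $t<\tau$.

Start the chain just after this arc, with policy $\pi_t$. Let $\alpha$, $\beta$ and $\chi$ be the normalized discounted occupancies of this arc with its sinks, of the other arc with its sinks, and of the corridor. They sum to $1$. The chain must cross the other arc to reach this one, so $\alpha\le1/H$. It passes through the corridor at most twice in expectation, so $\chi\le2k/H$.

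The input of the arc equals $\alpha\zeta+\beta\zeta'+\chi/2$. Given the past, $\zeta$ and $\zeta'$ have law $\mathcal C$. The variable $\zeta$ is determined by the noises of the arc, and $\zeta'$ is independent of them.

Multiplying a Cauchy variable by $\beta\le1$ changes its law by at most $1-\beta$ in total variation, since the old density is at least $\beta$ times the new one. Shifting $\mathcal C$ by $\mu$ changes it by at most $|\mu|/(3\lambda)$, since its density is unimodal and bounded by $1/(3\lambda)$. Finally, $|\zeta|>1$ has probability at most $\lambda$. So the law of the input given the noises of the arc is, on average, within total variation distance
$$
\lambda+\frac{2k+1}H+\frac{k+1}{3\lambda H}\le2k\lambda
$$
of $\mathcal C$.

Couple the arc with an isolated arc having the same bits, seed and noises, using a maximal coupling of the inputs at each round. Their policies agree up to and including round $\min\{\tau,T\}$, except with probability $2k\lambda T$. Step 1 and a union bound over the two arcs give
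$$
\mathbb P(\tau\le T)\le2T(2k\lambda+\lambda)\le6k\lambda T .
$$

*Step 3: clipping and conclusion.* Clip all noises to $[-\frac12,\frac12]$, so that rewards lie in $[0,1]$. There are $4kT$ noises, and each is modified with probability at most $3\lambda/2$. So, with probability at least $1-12k\lambda T\ge0.88$, both crossing probabilities in the clipped process stay at most $1/H$ for $T$ rounds.

The clipped noises of round $t$ are centered and independent of $\pi_t$. Expected values can therefore be computed with zero noise. Then $\widetilde V(s_1)$ is half the occupancy of the corridor. It is at least $1/6$ for the policy that always advances. For $\pi_t$, it is at most $k/H\le10^{-4}$ on the event above, and at most $1/2$ otherwise. The average regret is at least
$$
HT\Big(\frac16-10^{-4}-0.06\Big)\ge\frac{HT}{10}.
$$
Some realization of the bits and noises achieves this bound. ∎

**Remark 2.** The obstacle in this instance is uncoupledness. The $Q$-value of the advancing action at $j$ is within $1$ of $V(j+1)$. Under the uniform policy, the other $Q$-value is this close only with probability $O(k/\sqrt H)$. A learner that compares the observations of neighboring states therefore finds all the bits after one round, with high probability.

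## 8 Limitations and future research directions

Theorem 1 is a statement about complexity. Its exponent and constants are not optimized, and SlowStart is not proposed for practical use as it stands.

The strategy also relies on exact evaluations, through the test $g_t\ne g_{t-1}$. Theorem 3 shows that no uncoupled scheme keeps a polylogarithmic bound under reward noise of typical size $H^{-1/2}$. We do not know whether much smaller errors, of size $H^{-c}$ for a large constant $c$, can be tolerated.

Finally, Lemma 5 uses randomization to rule out cancellations between advantages. We leave open whether an equally simple deterministic strategy works with advantages, as it does with $Q$-values.

## Appendix: proof of Lemma 3

*First claim.* The determinant is multilinear in the rows, so
$$
\det L_x=\sum_{f:\mathcal S\to\mathcal A}\det(I-\gamma P_f)\prod_sx\big(s,f(s)\big).
$$
The $(s,s)$ cofactor of $L_x$ has a similar expansion, of degree $S-1$, whose coefficients are principal minors of the matrices $I-\gamma P_f$. All these coefficients are positive, because the matrices are strictly diagonally dominant with positive diagonal.

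By Cramer's rule,
$$
\Big|\ln\frac{G_{x'}(s,s)}{G_x(s,s)}\Big|\le\frac{2S-1}{20SA},\qquad\text{hence}\qquad\Big|\ln\frac{\omega_{x'}}{\omega_x}\Big|\le\frac1{10}.
$$

*Second claim.* Write $G=G_{x'}$ and $d=V^{x'}-V^x$. By (4), $d=G\iota$ with $\iota\ge0$. Fix a state $s$. Let $h(u)=\mathbb E_u[\gamma^{\tau_s}]\in[0,1]$, where $\tau_s\ge0$ is the hitting time of $s$ under the policy given by $x'$.

The strong Markov property gives $G(u,s)=h(u)G(s,s)$ and $G(u,s')\ge h(u)G(s,s')$. Hence $d\ge d(s)\,h$. The change of advantage $\Delta_a=A^{x'}(s,a)-A^x(s,a)$ therefore satisfies
$$
\Delta_a=\gamma Pd(s,a)-d(s)\ge-d(s)\big(1-\gamma Ph(s,a)\big).
$$
The numbers $1-\gamma Ph(s,a)$ are nonnegative, and
$$
\sum_ax'(s,a)\big(1-\gamma Ph(s,a)\big)=(L_{x'}h)(s)=\frac1{G(s,s)} .
$$
So the negative parts of the $x'(s,a)\Delta_a$ sum to at most $d(s)/G(s,s)$. The same bound holds for the positive parts, because $\sum_ax'(s,a)\Delta_a=-\iota(s)\le0$. Thus
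$$
\omega_{x'}(s,a)\,|\Delta_a|\le d(s)\le\sum_{s'}G(s',s')\,\iota(s').
$$
Finally, $G(s',s')\le2G_x(s',s')$ by the first part of the proof, and $|x'-x|\le(e^{1/(20SA)}-1)\,x\le x/(16SA)$. Each pair at which $x'$ and $x$ differ contributes at most $2q/(16SA)$ to the last sum. There are at most $SA$ such pairs, so the sum is at most $q/8$. ∎
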